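\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
\newcommand{\vt}{\vartheta}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\RR}{\mathbb{R}}

\title{Optimal Coverage Accuracy of Test Inversion Confidence Intervals from a Fixed Number of Simulations, with Application to Population Genetics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a model is expensive to simulate, a confidence interval may have to be built from a few dozen runs. We determine how accurate its coverage can be. Suppose that the estimator has a small standard error of order $\sigma$, that its unknown error distribution depends smoothly on the parameter, and that $n$ simulations are allowed. In the presence of a nuisance parameter, the smallest attainable coverage error has exact order $\sigma^n$. If the error distribution is known to accuracy $\rho=\sigma^a$, the exact order is $\rho^{n+1}\sigma^n$. Without nuisance parameters, any fixed $n$ suffices for any power of $\sigma$. The lower bound holds for all sequential procedures and around every smooth model. It is attained by a single batch of simulations, with endpoints that agree to first order with those of an oracle who simulates at the true parameter. We verify the conditions for the Watterson estimator under the coalescent.
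\end{abstract}

\section{Introduction}

Many estimators in population genetics have distributions that can be reached only by simulation, and one simulated data set can be costly. Test inversion turns simulations into a confidence interval by searching for the parameter value at which the observed estimate becomes extreme.

Fisher, Schweiger and Rosset \cite{FSR} asked how a small budget should be spent on this search, with 40 to 100 runs in their experiments. They proposed an adaptive quantile regression in place of the Robbins--Monro process. Their theory lets the number of runs tend to infinity, and under its ideal conditions the two methods have the same variance. They also note that the exactness of test inversion depends on there being no nuisance parameter.

This leaves a basic question open. Given $n$ runs and no more, how close to the nominal level can the coverage be brought, and what does a nuisance parameter change? We keep $n$ fixed and let the standard error $\sigma$ be small. In this regime the conditional quantiles are close to straight lines, as in \cite{FSR}. We assume smoothness in the parameter and finite moments, but no limiting normal distribution. For limits that lie within $O(\sigma)$ of the parameter, the answer is as follows.

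\begin{center}
\begin{tabular}{lll}
\hline
Nuisance parameter & Known about the error distribution & Optimal coverage error\\
\hline
present & smoothness only & $\asymp\sigma^{n}$\\
present & an approximation of accuracy $\rho$ & $\asymp\rho^{n+1}\sigma^{n}$\\
absent & smoothness only & below any given power of $\sigma$\\
\hline
\end{tabular}
\end{center}

With a nuisance parameter, each simulation therefore buys exactly one order of accuracy. If $\sigma=N^{-1/2}$ for a sample size $N$, the optimal error is $N^{-n/2}$. A known normal approximation of accuracy $N^{-1/2}$ improves it to $N^{-n-1/2}$.

The optimal accuracy costs nothing to first order, because the endpoints are asymptotically those of the exact Monte Carlo interval based on all $n$ runs. It also needs no sequential search: one batch of runs serves both endpoints. The construction rests on an identity for ranks along a chain of bootstrap samples. The lower bound uses the fact that an $n$-run procedure depends on the simulator through a polynomial of degree $n$. Finally, we apply the results to the comparison of mutation rates in two populations.

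\section{Why Count Simulations?}

Earlier constructions fall into three families, none of which determines what a fixed budget can achieve.

The first family inverts Monte Carlo tests. The rank test of Dwass \cite{Dwass} and Barnard \cite{Barnard} is exact with $n$ draws at the hypothesized value. Inverting it requires draws at every value, which is feasible when one set of random numbers can be reused \cite{BS,GS}. With nuisance parameters the $p$-value is also maximized over them \cite{Dufour}. For a general simulator this takes many evaluations for each draw.

The second family estimates critical values, by stochastic approximation \cite{GB,Carpenter} or by regression \cite{FSR,LF2I}. Its accuracy comes from letting the budget grow. Zhao \cite{Zhao} bounds from both sides the budget needed to calibrate a test with nuisance parameters, with high probability over the simulations. Our criterion is the one usual for Monte Carlo tests, in which coverage is an average over data and simulations.

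The third family is the iterated bootstrap \cite{Beran,HM}. Each level of iteration improves the order of accuracy but multiplies the cost, and the standard analyses let the numbers of resamples grow with $N$ \cite{BH,LY}. Hall \cite{Hall} showed that a fixed number of resamples retains the order of the single bootstrap. Lam \cite{Lam} obtains asymptotically valid intervals from one resample. He, Lam and Yan \cite{HLY} reach errors $O(N^{-1})$ for one-sided and $O(N^{-2})$ for two-sided intervals at reduced cost. Chang and Hall \cite{CH} showed that a double bootstrap with one inner resample improves the order of the bias but not that of the coverage. These results concern particular procedures and low orders, and their error rates rest on Edgeworth expansions.

Several of our tools are borrowed. Koltchinskii and Zhilova \cite{KZ} reduce bias with Neumann series and with high-order differences along a bootstrap chain. Proposition~\ref{prop:chain} carries such differences over to functions, such as ranks, of all the increments at once. That a commutator gains a small factor is familiar from semiclassical analysis \cite{Zworski}. Evaluating a correction with small probability and reweighting it is a standard debiasing device \cite{RG}. The lower bound is an instance of the polynomial method of query complexity \cite{Beals}.

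\section{Methodology}

The parameter is $\vt=(\theta,\eta)\in\RR\times\RR^{d-1}$, where $\theta$ is of interest and $\eta$ is a nuisance. The estimator is
\[
\hat\vt=(\hat\theta,\hat\eta)=\vt+\sigma Z_0 ,
\]
where $\sigma$ is a known scale and the error $Z_0$ has an unknown density $g(\cdot\,;\vt)$, which may depend on $\sigma$. The first coordinate of an error $Z$ or $z$ is written $X$ or $x$. A \emph{simulation} at a point $\vt'$ returns a fresh draw of the estimator under $\vt'$, or equivalently an error from $g(\cdot\,;\vt')$. A \emph{procedure} sees $\hat\vt$, may randomize, and makes at most $n\ge1$ simulations, at points that it may choose sequentially.

For a function $u(\vt)$, let $|u|_m$ be the largest supremum norm of its partial derivatives of order at most $m$. For a kernel $h(z;\vt)$, possibly signed and $k$ times continuously differentiable in $\vt$, put
\[
\|h\|_k=\int(1+|z|)^k\,|h(z;\cdot)|_k\,dz .
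\]
Prior knowledge is described by a known family of densities $g^0$, the \emph{surrogate}, from which draws are free. Fix $a\ge0$ and $L$, put $\rho=\sigma^a$, assume $\|g^0\|_k\le L$, and consider the class of models
\[
\cM=\{g:\ \|g-g^0\|_k\le L\rho\}.
\]
When $a=0$ this is only a smoothness assumption. A normal approximation typically has $a=1$; see Section~\ref{sec:genetics}.

For the construction we fix an integer $J\ge 2n+2a(n+1)$, assume $k\ge(2n+5)J$, and set $R=\sigma^{-1/(4n+10)}$. Then
\begin{equation}\label{eq:scales}
\sqrt\sigma=R^{-2n-5},\qquad R^{-k}\le\sigma^{J/2}\le\rho^{n+1}\sigma^n .
\end{equation}
Positive constants $c$ and $C$, and those implied by $O(\cdot)$, depend only on $n,d,a,k,L$. We take $\sigma$ below a threshold depending on the same quantities. All bounds are uniform over $g\in\cM$ and $\vt\in\RR^d$.

\subsection{The Monte Carlo limit}

An oracle could simulate errors $X^\circ_1,\dots,X^\circ_n$ at the true $\vt$ and report
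\[
U_r^\circ=\hat\theta-\sigma X^\circ_{(r)},\qquad 1\le r\le n,
\]
where $X^\circ_{(r)}$ is the $r$th smallest. By exchangeability, $P(U_r^\circ<\theta)$ is exactly $\alpha_r=r/(n+1)$. The parametric bootstrap uses errors $X^*=(X_1^*,\dots,X_n^*)$ simulated at $\hat\vt$ instead, and has coverage error $O(\sigma)$.

We shall correct a smoothed form of the bootstrap. Let $\bar x$ be $x$ clipped to $[-R,R]$, and let $\xi_0,\dots,\xi_n$ be independent standard Cauchy variables. For $0\le r\le n+1$ define
\[
\Phi_r(x_0;x_1,\dots,x_n)=P\big(\bar x_0+\xi_0/R\text{ is among the $r$ smallest of }\bar x_j+\xi_j/R,\ 0\le j\le n\big).
\]
This function is symmetric in its last $n$ arguments. Writing $x_{-j}$ for all the arguments but $x_j$, we have
\begin{equation}\label{eq:sum}
\sum_{j=0}^n\Phi_r(x_j;x_{-j})=r .
\end{equation}
Shifting a standard Cauchy law by $s$ moves it by at most $|s|$ in total variation, so $\Phi_r$ is $R$-Lipschitz in each argument. Moreover, for $|x_0|<R$,
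\begin{equation}\label{eq:slack}
-\partial_{x_0}\Phi_r\ge cR^{-3}\quad(1\le r\le n),\qquad
\Phi_{r+1}-\Phi_r\ge cR^{-2n}\quad(0\le r\le n).
\end{equation}
To see the first bound, let $Y$ be the $r$th smallest of $\bar x_j+\xi_j/R$, $j\ge1$. Then $\Phi_r=P(x_0+\xi_0/R<Y)$, and
\[
-\partial_{x_0}\Phi_r=\E\,\frac{R}{\pi\{1+R^2(Y-x_0)^2\}} .
\]
With probability $2^{-n}$ all of $|\xi_1|,\dots,|\xi_n|$ are at most 1, and then $|Y-x_0|\le3R$. For the second bound, use the event that $|\xi_0|\le1$, that $\xi_j<-3R^2$ for $1\le j\le r$, and that $\xi_j>3R^2$ for $j>r$.

\subsection{The bootstrap chain}

In the bootstrap chain, each simulation is made at the estimate returned by the previous one. For a kernel $h$ define the operators
\[
(T^h_zu)(\vt)=h(z;\vt)\,u(\vt+\sigma z),\qquad T^h=\int T_z^h\,dz .
\]
The errors $Z_0,\dots,Z_n$ along the chain have joint density $(T^g_{z_0}\cdots T^g_{z_n}1)(\vt)$. They are not exchangeable. The next result shows, however, that the distribution of the rank of $X_j$ has an $n$th difference in $j$ of order $\sigma^n$.

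\begin{proposition}\label{prop:chain}
Let $f(z_0;z_1,\dots,z_n)$ be measurable and symmetric in its last $n$ arguments, with $|f|\le1$. Put
\[
w(z)=\sum_{j=0}^n(-1)^j\binom nj f(z_j;z_{-j}),\qquad
\cE_h=\int w(z)\,T^h_{z_0}\cdots T^h_{z_n}1\,dz .
\]
If $\|h\|_k\le2L$, then $|\cE_h|_{k-n}\le C\sigma^n$.
\end{proposition}

\begin{proof}
Drop the superscript $h$ and form the iterated commutators
\[
A_0=T_{z_0},\qquad A_j=A_{j-1}T_{z_j}-T_{z_j}A_{j-1}.
\]
The expansion of $A_n$ has $2^n$ terms. In $\binom nj$ of them exactly $j$ factors stand to the left of $T_{z_0}$, and these terms have sign $(-1)^j$. Multiply by $f(z_0;z_{-0})$, integrate, and rename the variables of each term in their order of appearance. The symmetry of $f$ gives
\begin{equation}\label{eq:comm}
\cE_h=\int f(z_0;z_{-0})\,A_n1\,dz .
\end{equation}

Write $h_j=h(z_j;\cdot)$ and $s_j=z_0+\dots+z_j$. By induction, $(A_ju)(\vt)=c_j(\vt)u(\vt+\sigma s_j)$, where $c_0=h_0$ and
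\[
c_j(\vt)=c_{j-1}(\vt)\{h_j(\vt+\sigma s_{j-1})-h_j(\vt)\}
-h_j(\vt)\{c_{j-1}(\vt+\sigma z_j)-c_{j-1}(\vt)\}.
\]
By the product rule and the mean value theorem,
\[
|c_j|_m\le C\sigma\Big(\sum_i|z_i|\Big)|c_{j-1}|_{m+1}|h_j|_{m+1}\qquad(m<k).
\]
Hence $|A_n1|_{k-n}\le C\sigma^n\prod_j(1+|z_j|)^n|h_j|_k$. Inserting this in \eqref{eq:comm} proves the claim.
\end{proof}

From now on $w_r$ denotes the function $w$ that corresponds to $f=\frac{n}{n+1}\Phi_r$. It depends only on the first coordinates of its arguments.

A \emph{pattern} is a list $(h_1,\dots,h_l)$, with $l\ge n$, in which each entry is $g$ or $g^0$ and at most $n$ entries are $g$. Given finitely many patterns, indexed by $\nu$, and coefficients $\gamma_\nu$, define for $\kappa\in\{0,1\}$
\begin{equation}\label{eq:F}
F_r(\kappa)=\sum_\nu\gamma_\nu\int w_r(x_{l-n},\dots,x_l)\,g(z_0;\vt)
\prod_{i=1}^l h_i(z_i;\vt+\sigma z_0+\kappa\sigma y_i)\,dz .
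\end{equation}
Here $y_i=z_1+\dots+z_{i-1}$, and $l$ and the $h_i$ are those of pattern $\nu$. The value $\kappa=1$ describes chains started at $\hat\vt$, and $\kappa=0$ describes draws that all stay at $\hat\vt$.

\begin{proposition}\label{prop:patterns}
There are patterns and coefficients, depending only on $n$ and $J$, such that for $1\le r\le n$,
\[
F_r(1)=O(\rho^{n+1}\sigma^n),\qquad F_r(0)=\E\,\Phi_r(X_0;X^*)-\alpha_r .
\]
When $a=0$, the single pattern $(g,\dots,g)$ of length $n$, with coefficient 1, is enough.
\end{proposition}

\begin{proof}
First take that single pattern. At $\kappa=1$ it gives $\cE_g(\vt)$, which is $O(\sigma^n)$ by Proposition~\ref{prop:chain}. At $\kappa=0$ the simulated errors are exchangeable given $Z_0$. Put $\mu=\E\Phi_r(X_0;X^*)$. By \eqref{eq:sum}, $\E\Phi_r(X_j;X_{-j})=(r-\mu)/n$ for $j\ge1$. Since $\sum_{j\ge1}(-1)^j\binom nj=-1$, the pattern contributes
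\[
\frac n{n+1}\Big(\mu-\frac{r-\mu}n\Big)=\mu-\alpha_r .
\]
This settles the case $a=0$.

In general, substitute $g=g^0+(g-g^0)$ in $\cE_g$, and write $\cE_g=\sum_{j=0}^{n+1}\cE_j$, where $\cE_j$ collects the terms with $j$ factors $g-g^0$. For $0\le t\le1$ the kernel $h=g^0+t(g-g^0)/\rho$ has $\|h\|_k\le2L$, and $\cE_h=\sum_j(t/\rho)^j\cE_j$. The coefficients of a polynomial of fixed degree are bounded by a constant times its supremum on $[0,1]$. Proposition~\ref{prop:chain} therefore yields
\begin{equation}\label{eq:Ej}
|\cE_j|_{k-n}\le C\rho^j\sigma^n .
\end{equation}

Let $S=T^{g^0}$ and $D=T^{g-g^0}$. Both are bounded in each norm $|\cdot|_m$ with $m\le k$. For every $\vt$ the two kernels integrate to 1 and to 0. Subtracting $u(\vt)$ under the integral gives
\begin{equation}\label{eq:SD}
|(I-S)u|_m\le C\sigma|u|_{m+1},\qquad |Du|_m\le C\rho\sigma|u|_{m+1}\qquad(m<k).
\end{equation}
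Define
\[
V=\sum_{i=0}^{J-1}(I-S)^i,\qquad b=\sum_{j=0}^n\sum_{i=0}^{n-j}V(-DV)^i\cE_j .
\]
We have $T^gV=I+DV-(I-S)^J$, so the inner sum telescopes under $T^g$. By \eqref{eq:Ej}, \eqref{eq:SD} and \eqref{eq:scales},
\[
\cE_g-T^gb=\cE_{n+1}+\sum_{j=0}^n(-DV)^{n+1-j}\cE_j+O(\sigma^J)=O(\rho^{n+1}\sigma^n)
\]
in the supremum norm.

Each term of $b$ contains $i+j\le n$ factors $g-g^0$, and its other factors are $g^0$. Multiplying out expresses $-T^gb$ in the form \eqref{eq:F} with $\kappa=1$. We add these patterns to the first one, which proves the bound on $F_r(1)$.

At $\kappa=0$ the added patterns contribute $-\E\,b'(\hat\vt)$, where $b'$ is formed like $b$ but with the shifts $\sigma z$ deleted from the operators. Those operators commute. By \eqref{eq:comm} the corresponding $\cE_h$ is zero for every $h$, and hence so is every $\cE_j$. Thus $b'=0$, and $F_r(0)$ is unchanged.
\end{proof}

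\subsection{Interpolation on a random design}

By Proposition~\ref{prop:patterns}, adding $F_r(1)-F_r(0)$ to the rejection probability of the smoothed bootstrap removes its error. The result must remain a probability and remain monotone in $\theta$, so we need an estimate of this difference that is small on every run. We obtain one by simulating at distances of order $\sqrt\sigma$ and interpolating back to distances of order $\sigma$.

Let $\ell_m$, $m\in\{0,\dots,J\}^d$, be the tensor product Lagrange polynomials of that grid. Given a pattern, draw $m_1,\dots,m_l$ independently and uniformly from the grid. Then draw $Z_i$ from $h_i(\cdot\,;\hat\vt+\sqrt\sigma\,m_i)$, independently. All the design points are chosen before any simulation is run. For $y=(y_1,\dots,y_l)$ define the weight
\[
\omega(y)=(J+1)^{dl}\Big\{\prod_{i=1}^l\ell_{m_i}(\sqrt\sigma\,y_i)-\prod_{i=1}^l\ell_{m_i}(0)\Big\}\,
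1\Big\{\max_{1\le i\le l}|Z_i|\le R\Big\}.
\]

\begin{proposition}\label{prop:design}
Let $f$ and $y_1,\dots,y_l$ be measurable functions of $z=(z_1,\dots,z_l)$. Suppose that $|f|\le1$, and that $|y_i|\le lR$ whenever $\max_j|z_j|\le R$. Then $|\omega(y(Z))|\le C\sqrt\sigma R$, and
\[
\E[\omega(y(Z))f(Z)\mid\hat\vt]=\int f(z)\Big\{\prod_ih_i(z_i;\hat\vt+\sigma y_i)-\prod_ih_i(z_i;\hat\vt)\Big\}dz+O(\sigma^{J/2}).
\]
The constants may also depend on $l$.
\end{proposition}

\begin{proof}
The first claim holds because $\sqrt\sigma\,lR\le1$ and polynomials are Lipschitz on bounded sets. Averaging over the $m_i$ shows that the expectation equals
\[
\int_{\max|z_i|\le R}f(z)\Big\{\prod_i\tilde h_i(z_i;y_i)-\prod_ih_i(z_i;\hat\vt)\Big\}dz,
\qquad
\tilde h(z;y)=\sum_m\ell_m(\sqrt\sigma\,y)\,h(z;\hat\vt+\sqrt\sigma\,m).
\]
The interpolation reproduces the Taylor polynomial of degree $J$ of $h(z;\cdot)$ at $\hat\vt$. Hence, for $|\sqrt\sigma\,y|\le1$,
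\[
|\tilde h(z;y)-h(z;\hat\vt+\sigma y)|\le C\sigma^{(J+1)/2}|h(z;\cdot)|_{J+1}.
\]
Replacing each $\tilde h_i$ therefore changes the integral by $O(\sigma^{(J+1)/2})$. Removing the truncation changes it by $O(R^{-k})$, because $\|h_i\|_k\le2L$. Now use \eqref{eq:scales}.
\end{proof}

Choose one of the $M$ patterns of Proposition~\ref{prop:patterns} uniformly at random, say $\nu$, and run its design. With $y_i=Z_1+\dots+Z_{i-1}$, put
\begin{equation}\label{eq:Gamma}
\Gamma_r(x)=M\gamma_\nu\,\omega(y)\,w_r\big(\text{the last $n+1$ entries of }(x,X_1,\dots,X_l)\big).
\end{equation}
These functions use at most $n$ simulations, the same ones for all $r$. Since $\Phi_r$ is $R$-Lipschitz, on every run
\begin{equation}\label{eq:small}
|\Gamma_r|\text{ and the Lipschitz constant of }\Gamma_r\text{ on }[-R,R]\text{ are at most }C\sqrt\sigma R^2 .
\end{equation}

\subsection{Suggested algorithm}

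The budget does not allow both the bootstrap and the correction to be run. We therefore run the correction with a small probability $\epsilon$ and scale it up. To keep the test monotone on that event, we move a decreasing linear function $\Lambda_r$ to it from the bootstrap branch. Set
\[
\epsilon=R^{-2n-1},\qquad \Lambda_r(x)=\frac{r-x/(2R)}{n+1}\quad(1\le r\le n).
\]

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1.} Confidence limits from one batch of at most $n$ simulations.
\begin{enumerate}
\item With probability $1-\epsilon$, simulate $X_1^*,\dots,X_n^*$ at $\hat\vt$ and set
\[
H_r(x)=\{\Phi_r(x;X^*)-\epsilon\Lambda_r(x)\}/(1-\epsilon).
\]
\item Otherwise, generate $\Gamma_1,\dots,\Gamma_n$ and set $H_r(x)=\Lambda_r(x)+\Gamma_r(x)/\epsilon$.
\item Draw $\zeta$ uniformly from $(0,1)$. Let $Q_r=\sup\{x\in[-R,R]:H_r(x)>\zeta\}$, with $Q_r=-R$ if the set is empty.
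\item Return $U_r=\hat\theta-\sigma Q_r$ for $r=1,\dots,n$.
\end{enumerate}
\end{minipage}}
\end{center}

The last two steps invert the randomized test that rejects a value $\theta'$ when $\zeta<H_r((\hat\theta-\theta')/\sigma)$.

\begin{proposition}\label{prop:invert}
For any random functions $\Gamma_r$ that satisfy \eqref{eq:small}, Algorithm 1 returns $U_1\ge\dots\ge U_n$, and
\begin{equation}\label{eq:cover}
P(U_r<\theta)=\E\big[\{\Phi_r(X_0;X^*)+\Gamma_r(X_0)\}\,1\{|X_0|<R\}\big]+O(R^{-k}).
\end{equation}
The oracle's simulations can be coupled with the algorithm, on the same data, so that $\E|U_r-U_r^\circ|=o(\sigma)$.
\end{proposition}

\begin{proof}
We first check that, on $[-R,R]$, each $H_r$ is continuous and decreasing and $0\le H_1\le\dots\le H_n\le1$. Put $\Lambda_0=0$ and $\Lambda_{n+1}=1$. The differences $\Lambda_{r+1}-\Lambda_r$ lie between $1/(2n+2)$ and 1, and the slope of $\Lambda_r$ is $-1/\{(2n+2)R\}$ for $1\le r\le n$.

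In the first branch the formula gives $H_0=0$ and $H_{n+1}=1$. The claim follows from \eqref{eq:slack}, because $\epsilon=o(R^{-2n})$ and $\epsilon/R=o(R^{-3})$. In the second branch it follows from \eqref{eq:small}, because $\sqrt\sigma R^2/\epsilon=R^{-2}$.

The limits are therefore ordered, and for $|x|<R$ we have $x<Q_r$ if and only if $\zeta<H_r(x)$. Now $U_r<\theta$ means $X_0<Q_r$, and $P(|X_0|\ge R)=O(R^{-k})$. On averaging over $\zeta$ and the two branches, $\Lambda_r$ cancels and \eqref{eq:cover} follows.

For the last claim, let $X^*$ be defined in both branches, and let $x^*$ be the clipped value of $X^*_{(r)}$. In the first branch $|H_r-\Phi_r|\le2\epsilon$. On $[-R,R]$, the function $\Phi_r(\cdot\,;X^*)$ is the survival function of a variable within $\sum_j|\xi_j|/R$ of $x^*$. The conditional mean of $|Q_r-x^*|$ in this branch is thus
\[
\int_{-R}^R|H_r(x)-1\{x<x^*\}|\,dx\le4R\epsilon+\E\min\Big(2R,\sum_j|\xi_j|/R\Big)=O(R^{-1}\log R).
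\]
The second branch contributes at most $2R\epsilon$ to $\E|Q_r-x^*|$.

Given the data, the laws of $X^*$ and $X^\circ$ are within $C\sigma|Z_0|$ in total variation. They can be coupled to differ with probability $O(\sigma)$, so their clipped order statistics differ by $O(R\sigma)$ in mean. Clipping $X^\circ_{(r)}$ changes it by $O(1/R)$ in mean. Altogether $\E|Q_r-X^\circ_{(r)}|\to0$.
\end{proof}

\begin{theorem}\label{thm:upper}
Algorithm 1, with $\Gamma_r$ given by \eqref{eq:Gamma}, uses one batch of at most $n$ simulations. Uniformly over $g\in\cM$, $\vt\in\RR^d$ and $1\le r\le n$,
\[
P(U_r<\theta)=\frac r{n+1}+O(\rho^{n+1}\sigma^n),\qquad \E|U_r-U_r^\circ|=o(\sigma),
\]
the latter under the coupling of Proposition~\ref{prop:invert}. For $r<s$, the interval $(U_s,U_r]$ has coverage $(s-r)/(n+1)+O(\rho^{n+1}\sigma^n)$.
\end{theorem}

\begin{proof}
Condition on the data, apply Proposition~\ref{prop:design} to each pattern, and integrate over $|X_0|<R$. The resulting integrals are bounded functions of $Z_0$, so the restriction on $X_0$ can be dropped at a cost $O(R^{-k})$. Then \eqref{eq:cover} becomes
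\[
P(U_r<\theta)=\E\Phi_r(X_0;X^*)+F_r(1)-F_r(0)+O(\sigma^{J/2}).
\]
Proposition~\ref{prop:patterns} and \eqref{eq:scales} give the first claim. The others follow from Proposition~\ref{prop:invert}.
\end{proof}

For example, $n=39$ gives an equal-tailed 95\% interval $(U_{39},U_1]$.

\section{Evaluation}

We now compare Algorithm 1 with all other procedures that have the same budget.

\subsection{When there is a nuisance parameter}

A lower bound has to involve power, since reporting the whole line or the empty set at random gives exact coverage. The next theorem says that a procedure more accurate in order than Algorithm 1 is, locally, as uninformative as that one. Write $P^0_\vt$ for probability when the model is $g^0$ and the parameter is $\vt$, and let $\mathbf e_1,\mathbf e_2$ be the first two unit vectors.

\begin{theorem}\label{thm:lower}
Let $d\ge2$, and let $k$ be arbitrary. Consider any procedure that makes at most $n$ simulations and returns a confidence set $\mathcal I$. For $\alpha\in(0,1)$ let
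\[
\delta=\sup_{g\in\cM}\ \sup_\vt\,|P(\theta\notin\mathcal I)-\alpha| .
\]
Then for every $\vt=(\theta,\eta)$ and every real $t$,
\[
\delta\ \ge\ c\,\rho^{n+1}\sigma^n\,\big|P^0_{\vt+t\sigma\mathbf e_1}(\theta\notin\mathcal I)-P^0_\vt(\theta\notin\mathcal I)\big| ,
\]
where $c>0$ depends only on $n,d,k,L,t$.
\end{theorem}

\begin{proof}
Let $\vt_i=\vt-(n-i)\sigma\mathbf e_2$ for $0\le i\le n$. All these points have first coordinate $\theta$, and $\vt_n=\vt$. Put
\[
\Pi(\vt')=\prod_{i=0}^{n-1}\sin\big(\mathbf e_2\cdot(\vt'-\vt_i)\big),
\]
and let $q$ be either of the functions $q_\pm=(1\pm\Pi)/2$.

Consider the model which, at a parameter $\vt'$, draws the estimator from the surrogate at
\[
\begin{cases}
\vt'+\sigma\mathbf e_2&\text{with probability }p,\\
\vt'+t\sigma\mathbf e_1&\text{with probability }s\,q(\vt'),\\
\vt'&\text{otherwise.}
\end{cases}
\]
A draw at $\vt'+\sigma y$ has error density $g^0(z-y;\vt'+\sigma y)$ relative to $\vt'$, and the norm of this kernel is at most $(1+|y|)^kL$. Also $0\le q\le1$ and $|q|_k\le C$. So the model belongs to $\cM$ for all $(p,s)\in[0,c_1\rho]^2$, with a suitable $c_1\in(0,1/2]$.

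Let $u(\vt')$ be the probability that $\mathcal I$ excludes the fixed value $\theta$, when the data come from the surrogate at $\vt'$ and the simulations come from this mixture. We may assume that exactly $n$ simulations are made. Then $u(\vt')$ is an iterated integral in which the kernel of the simulator occurs $n$ times, however the design is chosen. That kernel is affine in $(p,s)$. Hence $u(\vt')$ is a polynomial in $(p,s)$ of total degree at most $n$.

Write $\Delta u(\vt')=u(\vt'+\sigma\mathbf e_2)-u(\vt')$ and $v(\vt')=u(\vt'+t\sigma\mathbf e_1)-u(\vt')$. When the data also come from the mixture, the definition of $\delta$ gives
\begin{equation}\label{eq:size}
|u+p\,\Delta u+s\,q\,v-\alpha|\le\delta\qquad\text{at }\vt_0,\dots,\vt_n,\text{ for }(p,s)\in[0,c_1\rho]^2 .
\end{equation}
Let $u_j$ be the coefficient of $sp^j$ in $u$, with $u_{-1}=0$. The bound on the degree gives $u_n=0$. Let $v_j$ be the coefficient of $s^0p^j$ in $v$. It does not depend on the choice of $q$.

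Rescale the square in \eqref{eq:size} to $[0,1]^2$ and extract the coefficient of $sp^j$. At each $\vt_i$ we get
\[
|u_j+\Delta u_{j-1}+qv_j|\le C\delta\rho^{-j-1}\le C\delta\rho^{-n-1}\qquad(0\le j\le n).
\]
Apply $(-\Delta)^{n-j}$ to the $j$th expression, evaluate at $\vt_0$, and sum over $j$. The terms in $u$ telescope:
\[
\sum_{j=0}^n\big\{(-\Delta)^{n-j}u_j-(-\Delta)^{n-j+1}u_{j-1}\big\}=u_n=0 .
\]
Subtracting what remains for $q_-$ from what remains for $q_+$ gives
\[
\Big|\sum_{j=0}^n(-\Delta)^{n-j}(\Pi v_j)(\vt_0)\Big|\le C\delta\rho^{-n-1}.
\]
The function $\Pi$ vanishes at $\vt_0,\dots,\vt_{n-1}$, and only the term $j=0$ involves $\vt_n$. The left side is therefore $|\Pi(\vt)v_0(\vt)|$. Finally, $\Pi(\vt)=\prod_{i=1}^n\sin(i\sigma)\ge c\sigma^n$ when $n\sigma\le1$, and $v_0(\vt)$ is the difference of probabilities in the statement.
\end{proof}

The theorem covers Robbins--Monro searches, adaptive quantile regression and iterated parametric bootstraps. Its proof is unchanged if the surrogate is a model for whole data sets and the procedure sees the real and simulated data in full.

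\begin{corollary}\label{cor:minimax}
Let $d\ge2$, let $k$ be as in Theorem~\ref{thm:upper}, and fix $\alpha\in[\frac1{n+1},\frac n{n+1}]$ and $A\ge2L(n+1)+1$. Consider all procedures that make at most $n$ simulations and return a limit $U$ with $\E|U-\theta|\le A\sigma$ for every $g\in\cM$ and $\vt$. Over these procedures, as $\sigma\to0$,
\[
\inf_U\ \sup_{g\in\cM}\ \sup_\vt\,|P(U<\theta)-\alpha|\ \asymp\ \rho^{n+1}\sigma^n .
\]
\end{corollary}

\begin{proof}
For the upper bound use Theorem~\ref{thm:upper}, choosing at random between two adjacent values of $r$ so that $\alpha_r$ has mean $\alpha$. The constraint holds because $\E|U_r^\circ-\theta|\le2L(n+1)\sigma$.

For the lower bound take $\mathcal I=(-\infty,U]$ and $t=-2A/(1-\alpha)$. Markov's inequality gives $P^0_{\vt+t\sigma\mathbf e_1}(U\ge\theta)\le(1-\alpha)/2$. The difference of probabilities in Theorem~\ref{thm:lower} is then at least $(1-\alpha)/2-\delta$. So either $\delta\ge(1-\alpha)/4$ or that theorem gives the bound.
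\end{proof}

The same argument applies to any interval whose upper endpoint satisfies the constraint. Two-sided intervals therefore gain no extra order from cancellation between the tails.

\subsection{When there is no nuisance parameter}

If $d=1$, the hypothesis being tested specifies the whole parameter. The interpolation can then be aimed directly at the hypothesized value, and the budget no longer limits the order.

\begin{theorem}\label{thm:none}
Let $d=1$ and $a=0$. For every $n\ge1$, every $J\ge2n$ and every $k\ge(2n+5)J$, one batch of $n$ simulations yields ordered limits with
\[
P(U_r<\theta)=\frac r{n+1}+O(\sigma^{J/2}),\qquad \E|U_r-U_r^\circ|=o(\sigma).
\]
\end{theorem}

\begin{proof}
Run the random design for the pattern $(g,\dots,g)$ of length $n$, and use Algorithm 1 with
\[
\Gamma_r(x)=\omega(-x,\dots,-x)\,\Phi_r(x;X_1,\dots,X_n).
\]
On $[-R,R]$ the weight is $O(\sqrt\sigma R)$ and has Lipschitz constant $O(\sqrt\sigma)$. So \eqref{eq:small} holds and Proposition~\ref{prop:invert} applies.

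Since $\hat\theta-\sigma X_0=\theta$, Proposition~\ref{prop:design} gives, on the event $|X_0|<R$,
\[
\E[\Gamma_r(X_0)\mid X_0]=\E[\Phi_r(X_0;X^\circ)-\Phi_r(X_0;X^*)\mid X_0]+O(\sigma^{J/2}).
\]
Insert this in \eqref{eq:cover}. By exchangeability and \eqref{eq:sum}, $\E\Phi_r(X_0;X^\circ)=\alpha_r$.
\end{proof}

\section{Confidence intervals for mutation rates in population models}\label{sec:genetics}

Estimators in population genetics are often lattice valued, and their parameters are restricted. Two adjustments bring them into our setting.

First, we add $\tau\sigma$ times an independent standard normal vector to every real and simulated estimate, where $\tau>0$ is fixed and arbitrarily small.

Second, suppose that the bounds on $g$ and $g^0$ hold only on an open set $\Omega$, and that the true parameter lies in a compact subset of $\Omega$. Take a smooth cutoff $\chi(\vt)\in[0,1]$ that equals 1 on this subset and has compact support in $\Omega$. Replace $g$ and $g^0$ by $\chi g+(1-\chi)\phi$ and $\chi g^0+(1-\chi)\phi$, where $\phi$ is the standard normal density. The bounds now hold on $\RR^d$ with a larger $L$. The law of the real data is unchanged, and each draw needs at most one call to the original simulator.

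\subsection{Sums of independent terms}

In this subsection $\mathcal P$ denotes a polynomial in the norm of the Fourier variable. It may depend on the derivative being bounded, but not on $i$, $\sigma$ or $\vt\in\Omega$.

\begin{proposition}\label{prop:sums}
Suppose that the error before smoothing is $\sigma\sum_iY_i$, a finite sum of independent centred vectors with smooth characteristic functions $\varphi_i(u;\vt)$. Suppose there are $\lambda_i\in(0,1]$ with $\sigma^2\sum_i\lambda_i\le1$, such that every partial derivative of $\varphi_i$ in $(u,\vt)$ of order at least two in $u$ is bounded by $\lambda_i\mathcal P$. Let $g$ be the density of the smoothed error, and $g^0$ the centred normal density with the same covariance. Then, on $\Omega$ and for every $k$, we have $\|g^0\|_k\le L$ and $\|g-g^0\|_k\le L\sigma$, with $L$ independent of $\sigma$.
\end{proposition}

\begin{proof}
Put $f_i(t;\vt)=\varphi_i(\sigma t;\vt)$ and $\psi_i=\sigma^2t^{\top}\mathrm{Cov}(Y_i)\,t/2$. The function $\psi_i$ and its derivatives in $(t,\vt)$ are bounded by $\sigma^2\lambda_i\mathcal P$. By Taylor's theorem, $f_i-1+\psi_i$ and $e^{-\psi_i}-1+\psi_i$ are bounded, with their derivatives, by $\sigma^3\lambda_i\mathcal P$. So the same is true of $f_i-e^{-\psi_i}$. Moreover, derivatives of positive order of $f_i$ and $e^{-\psi_i}$ are bounded by $\sigma^2\lambda_i\mathcal P$.

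Both $f_i$ and $e^{-\psi_i}$ have modulus at most 1, and $\sigma^2\sum_i\lambda_i\le1$. By the product rule, any product of these functions over distinct indices has its derivatives bounded by $\mathcal P$. Exchanging one factor at a time shows that $\prod_if_i-\prod_ie^{-\psi_i}$ and its derivatives are bounded by $\sigma\mathcal P$.

Multiply by $e^{-\tau^2|t|^2/2}$, invert the Fourier transform and integrate by parts. The $\vt$-derivatives of $g^0$ and of $(g-g^0)/\sigma$ up to order $k$ are then bounded by a constant times $(1+|z|)^{-k-d-1}$.
\end{proof}

\subsection{The Watterson estimator in two populations}

Take samples of $m$ sequences from two independent populations with scaled mutation rates $\theta_1$ and $\theta_2$, lying in a compact subset of $(0,\infty)$. We want an interval for $\theta=\theta_1-\theta_2$, with $\eta=\theta_2$ as the nuisance. The Watterson estimator \cite{Watterson} divides the number $K$ of segregating sites by $a_m=\sum_{i<m}1/i$. The linear change from $(\theta_1,\theta_2)$ to $(\theta,\eta)$ preserves the conditions of Proposition~\ref{prop:sums}, which hold in two sampling schemes.

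\emph{Many loci with recombination.} Average the estimator over $N$ independent, identically distributed loci, with a fixed recombination map within each locus \cite{Hudson}. Given the genealogy, $K$ is Poisson with mean $\theta_jB$, where $B$ is half the total branch length averaged along the locus. The law of $B$ does not involve $\theta_j$. Its mean is $a_m$, and all its moments are finite by Jensen's inequality, because each marginal tree is a standard coalescent. Hence
\[
\E e^{\mathrm iuK}=\E\exp\{\theta_jB(e^{\mathrm iu}-1)\}
\]
has bounded derivatives of every order, and centring adds only polynomial factors. The conditions hold with $\lambda_i=1$ and $\sigma=N^{-1/2}$.

\emph{One locus without recombination.} Here $K$ is a sum of independent geometric variables with means $\theta_j/i$, $1\le i<m$ \cite{Watterson}. Their centred characteristic functions are
\[
\frac{e^{-\mathrm iu\theta_j/i}}{1-(\theta_j/i)(e^{\mathrm iu}-1)} .
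\]
The denominator has modulus at least 1, and every derivative in $u$ carries a factor $1/i$. The conditions hold with $\lambda_i=1/i$ and $\sigma=a_m^{-1/2}$.

In both schemes Theorem~\ref{thm:upper} applies with $a=1$. From $n$ simulations, the coverage error is $O(N^{-n-1/2})$ in the first and $O((\log m)^{-n-1/2})$ in the second. By Corollary~\ref{cor:minimax}, these orders cannot be improved by a method that must work for all smooth models this close to the normal approximation.

\section{Discussion}

We have determined the order of coverage accuracy that a fixed number of simulations can deliver. Without nuisance parameters the budget places no limit on the order. With a nuisance parameter of any fixed dimension, each simulation improves the error by exactly a factor $\sigma$, or by $\rho\sigma$ if a surrogate is available. Sequential design does not improve the order, and the two endpoints do not need separate searches.

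The results concern orders as $\sigma\to0$. The constants in our proofs grow quickly with $n$, and the threshold on $\sigma$ is very small. Algorithm 1 establishes what is attainable; we have not tuned it or tested it numerically. Its endpoints also keep the Monte Carlo variability of the oracle's $n$ draws. Methods such as that of \cite{FSR} aim to reduce the variability of the endpoint, which is a different goal.

The lower bound assumes a hard cap on the number of calls and fresh randomness at each call. It also uses a class that contains small mixtures. It does not exclude better accuracy for a user who limits only the mean cost, controls the random numbers of the simulator, or knows that the observations are independent and identically distributed.

Two questions remain. One is to find a version of the correction with constants small enough for routine use. The other is to determine the optimal error when $n$ grows as $\sigma$ shrinks.

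\end{document}
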